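\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\nS}{|\mathcal S|}
\newcommand{\nA}{|\mathcal A|}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbf E}
\newcommand{\tmix}{t^*_{mix}}
\newcommand{\lnu}{\underline{\nu}}

\title{Sparsifying Ergodic Markov Decision Problems:\\ Optimal Size and Sample Complexity for All Policies at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the task of approximating the stationary distributions of all policies of a Markov decision process (MDP) simultaneously. We study it under the ergodicity assumption of Wang's primal-dual $\pi$ learning, which confines these distributions to a range of ratio $\tau$. We show that every such MDP has a \emph{sparsifier}: an MDP on the same states $\cS$ and actions $\cA$, with only
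$$\tO\left(\frac{\tau\nS\nA}{\epsilon^2}\right)$$
nonzero transition probabilities, in which every policy has the same average reward up to $\epsilon$ for every reward function. The bound does not involve the mixing time, and up to logarithmic factors no data structure is smaller. The construction rests on an exact reduction of the average-reward problem to a discounted one with discount factor $1-\frac1{2\tau}$. Consequently, after polynomial-time preprocessing of the transitions, each new reward can be optimized in sublinear time however slowly the process mixes. When the transitions can only be sampled, the mixing time $\tmix$ reappears, and we show that the sample complexity of the task is $\tilde\Theta(\sqrt\tau\,\tmix\nS\nA/\epsilon^2)$.
\end{abstract}

\noindent{\bf Keywords:} Markov decision process, sparsification, stationary distribution, duality, sample complexity, mixing time

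\section{Introduction}

Consider a planner whose environment stays fixed while the objective keeps changing. The environment is an MDP with a finite state space $\cS$, a finite action space $\cA$ and transition probabilities $\cP=\{p_{ij}(a)\}$. A stationary policy $\pi$ plays action $a$ at state $i$ with probability $\pi_i(a)$. If the resulting chain is ergodic with stationary distribution $\nu^\pi$, then under expected one-step rewards $r_a(i)\in[0,1]$ the policy earns the average reward
$$\bar v^\pi=\sum_{i\in\cS}\sum_{a\in\cA}\nu^\pi_i\,\pi_i(a)\,r_a(i).$$
Thus all that the planner needs to know about the environment is the map $\pi\mapsto\nu^\pi$.

Wang \cite{wang} showed that an $\epsilon$-optimal policy for one reward can be found with $\tO((\tau\tmix)^2\nS\nA/\epsilon^2)$ samples and operations. Here $\tmix$ bounds the mixing times of all policies, and $\tau$ bounds the factor by which a change of policy can alter a stationary probability. She asked what roles these two parameters play. For the sample complexity with one reward, the answer is now known: it is $\tilde\Theta(\tmix\nS\nA/\epsilon^2)$, and $\tau$ is not needed \cite{js20,js21,wbg}.

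The assumption on $\tau$, however, is a statement about the whole map $\pi\mapsto\nu^\pi$. This suggests a different question.
\begin{quote}
\emph{How much information does this map contain? Can a dense MDP with bounded $\tau$ be replaced by a sparse one in which all policies keep their stationary distributions?}
\end{quote}
There are two obstacles. First, a guarantee for all policies and all rewards usually costs order $\nS^2\nA$, which is the size of $\cP$ itself. Second, $\tau$ does not limit the mixing time, and a slowly mixing chain can be arbitrarily sensitive to errors in its transition probabilities.

We answer the question with bounds that are tight up to logarithmic factors.
\begin{itemize}
\item \emph{Size.} There is an MDP on the same states and actions, with $\tO(\tau\nS\nA/\epsilon^2)$ nonzero transition probabilities, that preserves every $\nu^\pi$ up to $\epsilon$ in $\ell_1$. It can be constructed in polynomial time (Theorem \ref{thm:size}). Any encoding with this guarantee needs $\Omega(\tau\nS\nA/\epsilon^2)$ bits (Theorem \ref{thm:lower}).
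\item \emph{Run time.} After this preprocessing, an $\epsilon$-optimal policy for any given reward can be computed in time $\tO((\tau/\epsilon^2+\tau^2)\nS\nA)$, with no assumption on mixing (Theorem \ref{thm:time}).
\item \emph{Samples.} If $\cP$ can only be sampled, then learning the whole map takes $\tilde\Theta(\sqrt\tau\,\tmix\nS\nA/\epsilon^2)$ samples (Theorems \ref{thm:samples} and \ref{thm:lower}).
\end{itemize}
The lower bounds hold for $\tau\ge36$, small $\epsilon$ and suitably large state spaces. The one on samples also assumes $\tmix\ge4\sqrt\tau$. So the mixing time governs the cost of learning the map, but the cost of storing and using it is bounded in terms of $\tau$ alone.

The main idea is that $\tau$ conceals a discount factor. For each state $j$, we solve the auxiliary problem of visiting $j$ as rarely as possible. We then read the slack variables of these $\nS$ linear programs as the transition rates of a new decision process. After rescaling, the new process is discounted with horizon $2\tau$, and it reproduces every $\nu^\pi$ exactly (Theorem \ref{thm:reduction}). We obtain the sparsifier by sampling this process instead of the original one.

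\paragraph{Outline} Section 2 reviews earlier work, and Section 3 gives the assumptions and definitions. Section 4 derives the discounted formulation and the algorithm. Section 5 contains the complexity results, and Section 6 concludes. A concentration lemma and the lower bounds are proved in the appendices.

\paragraph{Notations} We write $\one$ for the all-ones vector and $\one_j$ for the $j$-th unit vector. Inequalities between vectors, the product $x\circ y$, the square $x^2$ and the positive part $x^+$ are entrywise. The matrix $P_a$ has entries $p_{ij}(a)$. For any family of matrices $(K_a)_{a\in\cA}$ with entries $K_{ij}(a)$, we put $K^\pi_{ij}=\sum_a\pi_i(a)K_{ij}(a)$. Likewise $r^\pi_i=\sum_a\pi_i(a)r_a(i)$. Policies are stationary and may be randomized. We assume $\nA\ge2$ and $\epsilon,\delta\in(0,1)$, and logarithms are natural. The symbol $\tO$ hides polylogarithmic factors in $\nS,\nA,\tau,1/\epsilon,1/\delta$, and also in $\tmix$ when $\tmix$ appears in the bound.

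\section{Related Literature}

\emph{One reward.} Jin and Sidford \cite{js20} removed $\tau$ from Wang's bound and later proved a lower bound of order $\tmix\nS\nA/\epsilon^2$ \cite{js21}. S.~Wang, Blanchet and Glynn \cite{wbg} matched it. Zurek and Chen \cite{zc} give sharp bounds in terms of the span of the optimal bias. These guarantees concern a reward fixed in advance, and their worst-case costs grow as the process mixes more slowly.

\emph{All rewards.} For finite-horizon problems, Jin, Krishnamurthy, Simchowitz and Yu \cite{jksy} showed that preparing for all rewards takes a number of episodes proportional to $\nS^2\nA/\epsilon^2$; see \cite{rc} for recent refinements. The same extra factor $\nS$ appears in the uniform evaluation of all policies \cite{yw}. In our setting this factor becomes $\sqrt\tau$. Table 1 compares the results.

\emph{Reductions to discounting.} The approximate reduction used in \cite{js21,wbg} has a horizon of order $\tmix/\epsilon$. Exact reductions go back to Ross \cite{ross}, who assumed a state that is entered with probability bounded below at every step. The closest precedent for Theorem \ref{thm:reduction} is the reduction of Akian and Gaubert \cite{ag}, developed further by Feinberg and Huang \cite{fh}. Its horizon is a bound on the hitting and return times of a reference state. Under Wang's assumption this is at least $\nS/\sqrt\tau$, and it can be arbitrarily large. Our horizon is $2\tau$.

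Like those authors, we finish the reduction with the diagonal scaling of Hoffman and Veinott \cite{veinott}. The new step is the one that precedes the scaling. Changing variables to expose a sign pattern is familiar from linear complementarity \cite{mang}. Other transformations and equivalences of discounted MDP are studied in \cite{mustafin,batra}.

\emph{Graph sparsification.} Cohen et al.\ \cite{cohen} sparsify a single directed Markov chain, whereas an MDP contains $\nA^{\nS}$ chains that share their rows. Our size bound resembles the bound $\tilde\Theta(\beta n/\epsilon^2)$ for preserving the cuts of a $\beta$-balanced directed graph on $n$ vertices \cite{cen,cheng}. Cut values are linear in the edge weights, while stationary distributions are not. Our lower bound on size is a counting argument in the spirit of \cite{ckst}, and our variance estimates adapt the total-variance argument of \cite{amk}. We know of no earlier sparsifier that preserves the stationary distributions of all policies.

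\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|c|c|}
\hline
Guarantee & Setting & Resource & Bound & Reference\\ \hline
One reward & $\tau$, $\tmix$ & Samples, run time & $(\tau\tmix)^2\nS\nA/\epsilon^2$ & \cite{wang}\\ \hline
One reward & $\tmix$ & Samples & $\tmix\nS\nA/\epsilon^2$ & \cite{wbg}\\ \hline
All rewards & Horizon $H$ & Episodes & $\mathrm{poly}(H)\nS^2\nA/\epsilon^2$ & \cite{jksy}\\ \hline
All rewards and policies & $\tau$, $\tmix$ & Samples & $\sqrt\tau\,\tmix\nS\nA/\epsilon^2$ (tight) & This paper\\ \hline
All rewards and policies & $\tau$ & Bits & $\tau\nS\nA/\epsilon^2$ (tight) & This paper\\ \hline
All rewards & $\tau$, preprocessed $\cP$ & Time per reward & $(\tau/\epsilon^2+\tau^2)\nS\nA$ & This paper\\ \hline
\end{tabular}
\caption{Complexity bounds, with logarithmic factors omitted.}
\end{table}

\section{Ergodic MDP, Sketches, and Duality}

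We use the two assumptions of \cite{wang}.

\begin{assumption}[$\tau$-Stationarity]\label{as:tau}
Under every policy $\pi$ the chain $P^\pi$ is irreducible and aperiodic, and
$$\frac1{\sqrt\tau\nS}\one\le\nu^\pi\le\frac{\sqrt\tau}{\nS}\one.$$
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
There is a positive integer $\tmix$ such that, for every policy $\pi$, each row of $(P^\pi)^{\tmix}$ is within total variation distance $1/4$ of $\nu^\pi$.
\end{assumption}

Let $\lnu_j=\min_\pi\nu^\pi_j$. Assumption \ref{as:tau} implies that
\begin{equation}\label{eq:ratio}
0<\lnu\le\nu^\pi\le\tau\lnu\qquad\text{for all }\pi.
\end{equation}
Theorems \ref{thm:reduction}--\ref{thm:time} use only ergodicity and \eqref{eq:ratio}, so they also cover stationary distributions that are far from uniform. Assumption \ref{as:mix} enters only the results on sample complexity.

\begin{definition}
An \emph{$\epsilon$-sketch} of $\cP$ is a map $\pi\mapsto\hat\nu^\pi\in\mathbb R^{\cS}$ with $\|\hat\nu^\pi-\nu^\pi\|_1\le\epsilon$ for all policies $\pi$. An \emph{$\epsilon$-sparsifier} is a collection $\hat\cP$ of transition probabilities on $\cS$ and $\cA$, ergodic under every policy, whose stationary distributions form an $\epsilon$-sketch of $\cP$.
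\end{definition}

Since $\bar v^\pi=(\nu^\pi)^\top r^\pi$, an $\epsilon$-sketch gives the value of every policy under every reward up to $\epsilon$. Conversely, such values give a $4\epsilon$-sketch: for each $\pi$, take any distribution consistent with them. We say that \emph{$L$ bits suffice} for a class of MDP if there is a list of at most $2^L$ maps that contains an $\epsilon$-sketch of each member of the class.

\paragraph{Linear Duality of Avoiding a State} For a state $j$, consider the linear program
\begin{equation}\label{eq:avoid}
\text{maximize}_{v,h}\ \ v\qquad\text{subject to}\quad v\one+(I-P_a)h\le\one_j,\quad\forall a\in\cA.
\end{equation}
Its dual minimizes $\sum_a\mu_{a,j}$ over probability vectors $\mu=(\mu_a)_{a\in\cA}$ with $\sum_a(I-P_a^\top)\mu_a=0$. These are exactly the vectors $\mu_{a,i}=\nu^\pi_i\pi_i(a)$. Hence the optimal value of \eqref{eq:avoid} is $\lnu_j$. We fix an optimal solution $(\lnu_j,h^j)$ for each $j$.

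\section{Sparsification by Hidden Discounting}

We first rewrite the ergodic problem as a discounted one. We then sample the discounted problem and convert the sample back into an ergodic MDP. Throughout,
$$\gamma=1-\frac1{2\tau}.$$

\subsection{Discounted Formulation of the Ergodic MDP}

Let $B_a$ be the matrix whose $j$-th column is the slack of \eqref{eq:avoid}:
$$B_a\one_j=\one_j-\lnu_j\one-(I-P_a)h^j\ \ge\ 0.$$

\begin{lemma}\label{lem:slack}
Every policy satisfies $\nu^\pi=\lnu+(B^\pi)^\top\nu^\pi$.
\end{lemma}
\begin{proof}
We have $B^\pi\one_j=\one_j-\lnu_j\one-(I-P^\pi)h^j$. Multiplying by $(\nu^\pi)^\top$ removes the last term and leaves $\nu^\pi_j-\lnu_j$.
\end{proof}

Each coordinate of this identity is the usual performance-difference formula, as in \cite[Lemma 2]{wang}. Taken together, the $\nS$ coordinates are the flow equations of a new process with inflow $\lnu$ and nonnegative rates $B_a$. By \eqref{eq:ratio}, the inflow supplies at least a fraction $1/\tau$ of the mass at every state.

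For example, take two states, and let action $a\in\{1,2\}$ switch the state with probability $a\theta$, where $\theta$ is small. The mixing time is of order $1/\theta$, and $\lnu=(\frac13,\frac13)^\top$. A direct calculation gives
$$B_1=\frac13\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad B_2=\frac13\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
These matrices do not depend on $\theta$. In general the rows of $B_a$ may sum to more than one, so we rescale them.

\begin{lemma}\label{lem:scale}
Under \eqref{eq:ratio}, the linear program
\begin{equation}\label{eq:scale}
\text{\rm minimize}_{u\ge0}\ \ \lnu^\top u\qquad\text{\rm subject to}\quad u\ge\one+\gamma^{-1}B_au,\quad\forall a\in\cA,
\end{equation}
is feasible, and its optimal value $Z$ is at most $2$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:slack} and \eqref{eq:ratio} give $(B^\pi)^\top\nu^\pi\le(1-1/\tau)\nu^\pi$. Since $\nu^\pi>0$, the spectral radius of $B^\pi$ is at most $1-1/\tau<\gamma$. Hence $u^\pi=\sum_{k\ge0}(B^\pi/\gamma)^k\one$ converges. Choose a deterministic policy $\pi$ that maximizes $\lnu^\top u^\pi$, and put $u=u^\pi$.

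Suppose that $u$ violates the constraint of action $a$ at state $i$ by an amount $c>0$. Let $\pi'$ play $a$ at $i$ and agree with $\pi$ elsewhere. Then
$$u^{\pi'}-u=(I-B^{\pi'}/\gamma)^{-1}c\one_i\ge c\one_i,$$
which contradicts the choice of $\pi$. So $u$ is feasible.

Now multiply $\gamma u=\gamma\one+B^\pi u$ by $(\nu^\pi)^\top$. By Lemma \ref{lem:slack} and \eqref{eq:ratio},
$$\lnu^\top u=\gamma+(1-\gamma)(\nu^\pi)^\top u\le1+\tfrac12\lnu^\top u.$$
Therefore $Z\le\lnu^\top u\le2$.
\end{proof}

A \emph{discounted model} is a triple $(q,s,Q)$ of two vectors and a family of nonnegative matrices $Q_a$ such that
$$q>0,\qquad\one^\top q\le1,\qquad0<s\le\one,\qquad Q_a\one\le\one-s.$$
Missing probability goes to an absorbing state with zero reward. The occupancy $d^\pi$ of a policy is the unique solution of
\begin{equation}\label{eq:occ}
d^\pi=q+\gamma(Q^\pi)^\top d^\pi.
\end{equation}
Summing the coordinates shows that $s^\top d^\pi\le1$. We call the model \emph{regular} if $d^\pi\le\tau q$ for all $\pi$.

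\begin{theorem}[\bf Exact Reduction with Horizon $2\tau$]\label{thm:reduction}
Let $\cP$ be ergodic and satisfy \eqref{eq:ratio}. Let $u$ solve \eqref{eq:scale}, and define
\begin{equation}\label{eq:model}
q_i=\frac{\lnu_iu_i}{Z},\qquad s_i=\frac1{u_i},\qquad Q_{ij}(a)=\frac{B_{ij}(a)\,u_j}{\gamma\,u_i}.
\end{equation}
Then $(q,s,Q)$ is a regular discounted model with $\one^\top q=1$, and
$$\nu^\pi=Z\,s\circ d^\pi\qquad\text{for every policy }\pi.$$
In particular, for every reward, $\bar v^\pi$ is $Z$ times the $\gamma$-discounted return of $\pi$ with initial distribution $q$, transitions $Q$ and rewards $s_ir_a(i)\in[0,1]$.
\end{theorem}
\begin{proof}
The constraints of \eqref{eq:scale} give $u\ge\one$ and $Q_a\one\le\one-s$. The definition of $Z$ gives $\one^\top q=1$. Multiply coordinate $j$ of Lemma \ref{lem:slack} by $u_j/Z$. The result says that $\nu^\pi\circ u/Z$ solves \eqref{eq:occ}, so it equals $d^\pi$. Regularity now follows from \eqref{eq:ratio}. The discounted return is $(d^\pi)^\top(s\circ r^\pi)=\bar v^\pi/Z$.
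\end{proof}

\subsection{The Sparsification Algorithm}

Fix $\lambda\in(0,\frac14]$ and put
\begin{equation}\label{eq:M}
M=\frac{\tau}{\lambda^2}\left(\nS\log\frac{12\tau\nA}{\lambda}+\log\frac1\delta\right).
\end{equation}
To \emph{resample} a discounted model, make $m_i=\lceil Mq_i\rceil$ independent draws for each pair $(i,a)$. A draw equals $(1-s_i)\one_j^\top$ with probability $Q_{ij}(a)/(1-s_i)$ and is zero with the remaining probability. If $s_i=1$, it is always zero. Row $i$ of $\tilde Q_a$ is the average of these draws. Then $(q,s,\tilde Q)$ is again a discounted model, and we denote its occupancies by $\tilde d^\pi$.

To return to an ergodic MDP, we need a state through which the process restarts. Algorithm 1 gives up a rarely visited state $o$ for this purpose. It also adds self-loops, so that the time spent at a state $i$ per visit is proportional to $s_i$.

\begin{algorithm}[h]
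\caption{Sparsification by Hidden Discounting}
\begin{algorithmic}[1]
\State {\bf Input:} $\cP,\tau,\epsilon,\delta$. Set $\lambda=\epsilon/72$.
\State If $\nS<\tau/\lambda$, output $\cP$ and stop.
\State Solve \eqref{eq:avoid} for every $j$, solve \eqref{eq:scale}, and form the model \eqref{eq:model}.
\State Choose a state $o$ that minimizes $q_o$, and restrict $q$, $s$ and each $Q_a$ to $\cS\setminus\{o\}$.
\State Resample the restricted model to obtain $\tilde Q$.
\State Set $\phi=\min\{\lambda,\min_is_i\}$. For all $a$ and all $i,j\ne o$, set
$$\hat p_{ij}(a)=\Big(1-\frac\phi{s_i}\Big)I_{ij}+\frac\phi{s_i}\,\gamma\,\tilde Q_{ij}(a),\qquad\hat p_{io}(a)=1-\sum_{j\ne o}\hat p_{ij}(a).$$
\State Set $\hat p_{oj}(a)=q_j$ for all $a$ and all $j\in\cS$.
\State {\bf Output:} $\hat\cP=\{\hat p_{ij}(a)\}$.
\end{algorithmic}
\end{algorithm}

The algorithm solves $\nS+1$ linear programs and makes at most $\nA(M+\nS)$ draws. Beyond Step 2 we have $\tau/\lambda\le\nS$, so the run time is polynomial in the input size and $\log(1/\delta)$. No reward is used. The output may contain transitions that have probability zero in $\cP$.

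\section{Size, Run Time and Sample Complexity Analysis}

\subsection{Uniform Convergence of the Sampled Model}

The policy and the reward may be chosen after the sample has been seen. We therefore need a deviation bound that holds for all value vectors at once. Such a bound fails for an individual sparse row, but it holds on average over the states.

\begin{lemma}\label{lem:dev}
Let $K_a$, $a\in\cA$, be substochastic matrices on at most $\nS$ states. Let row $i$ of $\tilde K_a$ be the average of $m_i$ random vectors, each of the form $c\one_j^\top$ with $c\in[0,1]$ and each with mean equal to row $i$ of $K_a$. Assume that all these vectors are independent. For $\xi\ge0$, a policy $\pi$ and a vector $V$, define
\begin{align*}
\cE(V)&=\sum_{i,a}\xi_i\pi_i(a)\,\big|\big((\tilde K_a-K_a)V\big)_i\big|,\\
W(V)&=\sum_{i,a}\xi_i\pi_i(a)\,\big((K_aV^2)_i-(K_aV)_i^2\big).
\end{align*}
Fix $\lambda,\eta\in(0,\frac12]$ and let $\Lambda=\nS\log(6\nA/\eta)+\log(1/\delta)$. With probability at least $1-\delta$, for all $\xi\ge0$, all $\pi$ and all $V$ with $0\le V\le\one$,
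$$\cE(V)\le\lambda W(V)+\frac\Lambda\lambda\max_i\frac{\xi_i}{m_i}+2\eta\,\one^\top\xi.$$
\end{lemma}

The proof is in Appendix A.

\begin{lemma}\label{lem:resample}
Resample a regular discounted model on at most $\nS$ states. With probability at least $1-\delta$, for all $\pi$ and all $f$ with $0\le f\le\one$,
$$\big|(s\circ f)^\top(\tilde d^\pi-d^\pi)\big|\le8\lambda.$$
On this event, $\|s\circ(\tilde d^\pi-d^\pi)\|_1\le16\lambda$ for all $\pi$.
\end{lemma}
\begin{proof}
We work on the event of Lemma \ref{lem:dev} with $K_a=Q_a$ and $\eta=\lambda/(2\tau)$, so that $M=\tau\Lambda/\lambda^2$. Fix $\pi$ and $f$, and let $V$ solve $V=s\circ f+\gamma\tilde Q^\pi V$. Then $0\le V\le\one$, because $\tilde Q^\pi\one\le\one-s$. Take $\xi=d^\pi$. Regularity gives $\xi_i/m_i\le\tau/M$ and $\one^\top\xi\le\tau$, hence
\begin{equation}\label{eq:EW}
\cE(V)\le\lambda W(V)+2\lambda.
\end{equation}
By \eqref{eq:occ}, applied to both models,
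$$(s\circ f)^\top\tilde d^\pi=q^\top V=\xi^\top(I-\gamma Q^\pi)V=(s\circ f)^\top d^\pi+\gamma\,\xi^\top(\tilde Q^\pi-Q^\pi)V.$$
It therefore suffices to show that $\gamma\cE(V)\le8\lambda$.

Put $y_{ia}=s_if_i+\gamma(\tilde Q_aV)_i$ and $z_{ia}=\gamma(Q_aV)_i$. Both lie in $[0,1]$. Since $V_i=\sum_a\pi_i(a)y_{ia}$, Jensen's inequality gives $V_i^2\le\sum_a\pi_i(a)y_{ia}^2$. We also have $\gamma(Q_aV)_i^2\ge z_{ia}^2$ and $\gamma\xi^\top Q^\pi V^2=(\xi-q)^\top V^2\le\xi^\top V^2$. Consequently
$$\gamma W(V)\le\sum_{i,a}\xi_i\pi_i(a)(y_{ia}^2-z_{ia}^2)\le2\sum_{i,a}\xi_i\pi_i(a)|y_{ia}-z_{ia}|\le2s^\top\xi+2\gamma\cE(V).$$
Using $s^\top\xi\le1$ and \eqref{eq:EW}, we obtain $\gamma\cE(V)\le4\lambda+2\lambda\gamma\cE(V)$. As $\lambda\le\frac14$, this gives $\gamma\cE(V)\le8\lambda$.

For the $\ell_1$ bound, take $f$ to be the indicator of $\{i:\tilde d_i^\pi>d_i^\pi\}$ and then of its complement.
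\end{proof}

\subsection{Size of the Sparsifier}

We can now prove the main result.

\begin{theorem}[\bf Sparsification without Mixing]\label{thm:size}
Let $\cP$ be ergodic and satisfy \eqref{eq:ratio}. The output of Algorithm 1 has
$$\cO\left(\frac{\tau\nA}{\epsilon^2}\Big(\nS\log\frac{\tau\nA}\epsilon+\log\frac1\delta\Big)\right)$$
nonzero transition probabilities, and it is an $\epsilon$-sparsifier of $\cP$ with probability at least $1-\delta$. Moreover, $\tO(\tau\nS\nA/\epsilon^2)$ bits suffice for the class of all such $\cP$.
\end{theorem}
\begin{proof}
If the algorithm stops at Step 2, its output is exact and has at most $\nS^2\nA\le72\tau\nS\nA/\epsilon$ nonzero entries. Otherwise the output has at most $\nA(M+4\nS)$ nonzero entries, and we bound its error in three steps.

\emph{Removing the state $o$.} Let $d^\pi$ be the occupancy in the model \eqref{eq:model}. Let $\check d^\pi$ be the occupancy in the restricted model, extended by $\check d^\pi_o=0$. The Neumann series for \eqref{eq:occ} shows that $\Delta=d^\pi-\check d^\pi\ge0$. In particular the restricted model is regular. We have $\Delta_o=d_o^\pi$, and $\Delta_j=\gamma\sum_i\Delta_iQ^\pi_{ij}$ for $j\ne o$. Summing gives $\one^\top\Delta\le d_o^\pi+(\one-s)^\top\Delta$, so
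$$s^\top\Delta\le d^\pi_o\le\tau q_o\le\tau/\nS\le\lambda.$$

\emph{Resampling.} Put $\tilde d^\pi_o=0$. By Lemma \ref{lem:resample}, with probability at least $1-\delta$ we have $\|s\circ(\tilde d^\pi-\check d^\pi)\|_1\le16\lambda$ for all $\pi$.

\emph{Returning to an ergodic MDP.} Under $\hat\cP$, every state moves to $o$ with positive probability, and $o$ can move to every state, including itself. So $\hat P^\pi$ is ergodic. The vector $z=\phi\one_o+s\circ\tilde d^\pi$ is invariant for it. Indeed, the balance equation at $j\ne o$ reads
$$\phi\,\tilde d_j^\pi=\phi\,q_j+\phi\gamma\sum_{i\ne o}\tilde d_i^\pi\tilde Q^\pi_{ij},$$
which is \eqref{eq:occ}, and the equation at $o$ follows from the others. By Theorem \ref{thm:reduction} and the two previous steps,
$$\|Zz-\nu^\pi\|_1\le Z(\phi+16\lambda+\lambda)\le36\lambda.$$
Normalizing $Zz$ to a probability vector at most doubles this distance. Hence $\|\hat\nu^\pi-\nu^\pi\|_1\le72\lambda=\epsilon$.

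For the number of bits, resample the full model \eqref{eq:model} with $\lambda=\epsilon/72$ and $\delta=\frac12$. For some outcome, $\pi\mapsto Zs\circ\tilde d^\pi$ is a sketch with error at most $32\lambda<\epsilon/2$. Each draw is recorded in $\cO(\log(\nS+1))$ bits. Round $Z$ and the entries of $q$ and $s$ down to multiples of $\zeta$, and rebuild $\tilde Q$ from the draws and the rounded $s$. Before and after rounding, $(I-\gamma(\tilde Q^\pi)^\top)^{-1}$ has $\ell_1$ operator norm at most $2\tau$. The sketch therefore changes by $\cO(\tau^2\nS\zeta)$, and $\cO(\log(2\tau\nS/\epsilon))$ bits per rounded number are enough.
\end{proof}

\subsection{Sublinear Run Time without Mixing}

We use the following result of Jin, Karmarkar, Sidford and J.~Wang \cite[Theorem 1.2]{jksw}. Consider an explicitly given $\gamma$-discounted MDP with rewards in $[0,1]$, $n$ state-action pairs and $m$ nonzero transition probabilities. A policy that is $\epsilon$-optimal from every state can be computed with probability $1-\delta$ in time $\tO(m+n(1-\gamma)^{-2})$.

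\begin{theorem}[\bf Run Time per Reward]\label{thm:time}
Let $\cP$ be ergodic and satisfy \eqref{eq:ratio}. In time polynomial in the input size, $\tau$, $1/\epsilon$ and $\log(1/\delta)$, one can build a data structure of size $\tO(\tau\nS\nA/\epsilon^2)$ that has the following property with probability at least $1-\delta$. For every reward $r\in[0,1]^{\cS\times\cA}$, a policy $\hat\pi$ with $\bar v^{\hat\pi}\ge\max_\pi\bar v^\pi-\epsilon$ can be computed
\begin{enumerate}
\item deterministically in time $\tO(\tau^2\nS\nA/\epsilon^2)$, and
\item with probability at least $1-\delta$ in time $\tO((\tau/\epsilon^2+\tau^2)\nS\nA)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Resample the model \eqref{eq:model} with $\lambda=\epsilon/72$ and store the result. Let $J(\pi)=(s\circ r^\pi)^\top\tilde d^\pi$ be its discounted return under the rewards $s_ir_a(i)$. On the event of Lemma \ref{lem:resample}, Theorem \ref{thm:reduction} gives $|ZJ(\pi)-\bar v^\pi|\le16\lambda$ for all $\pi$ and $r$. A policy that is $\lambda$-optimal for $J$ thus loses at most $34\lambda<\epsilon$ in average reward. Value iteration finds such a policy in $\cO(\tau\log(2\tau/\epsilon))$ passes over the stored model. The second bound follows from the quoted result with $(1-\gamma)^{-1}=2\tau$.
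\end{proof}

The first bound is that of \cite[Theorem 4]{wang} without the factor $(\tmix)^2$. Our preprocessing is heavier than the one used there, and it pays off only when many rewards are to be optimized. A structure that merely samples from $\cP$ could not serve the same purpose. In the two-state example of Section 4.1, order $1/\theta$ samples are needed to observe a single switch.

\subsection{Sample Complexity of Learning All Policies}

Suppose now that $\cP$ is unknown, and that a query $(i,a)$ returns a state $j$ with probability $p_{ij}(a)$. We query each pair $N$ times and form the empirical matrices $\tilde P_a$. We do not know that the empirical chains mix, so we do not use their stationary distributions. Instead we look for a nearly stationary vector in a box, in the spirit of the constrained dual variable of \cite{wang}. Define
$$\Xi=\Big\{\xi\ge0:\ \one^\top\xi=1,\ \xi\le\frac{2\sqrt\tau}{\nS}\one\Big\},\qquad R(\xi,\pi)=\tfrac12\big\|(I-\tilde P^\pi)^\top\xi\big\|_1,$$
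and let $\hat\nu^\pi$ minimize $R(\cdot,\pi)$ over $\Xi$.

\begin{theorem}[\bf Sample Complexity]\label{thm:samples}
Let $\cP$ satisfy Assumptions \ref{as:tau} and \ref{as:mix}. With a total of
$$\cO\left(\frac{\sqrt\tau\,\tmix\nA}{\epsilon^2}\Big(\nS\log\frac{\tmix\nA}\epsilon+\log\frac1\delta\Big)\right)$$
samples, the map $\pi\mapsto\hat\nu^\pi$ is an $\epsilon$-sketch with probability at least $1-\delta$. On the same event, one linear program yields an $\epsilon$-optimal policy for any given reward.
\end{theorem}
\begin{proof}
Put $\lambda=\epsilon/16$, $H=2\tmix$ and $\beta=\lambda/H$. Apply Lemma \ref{lem:dev} with $K_a=P_a$, $\eta=\beta/4$ and
$$m_i=N=\big\lceil4\sqrt\tau\Lambda/(\lambda\beta\nS)\big\rceil.$$
This gives the stated number of samples. On the event of the lemma,
\begin{equation}\label{eq:star}
\cE(V)\le\lambda W(V)+\beta\qquad\text{for all }\xi\in\Xi,\text{ all }\pi\text{ and all }V\in[0,1]^{\cS}.
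\end{equation}
Jensen's inequality over the actions, together with $x^2-y^2\le2(x-y)^+$ on $[0,1]$, gives
\begin{equation}\label{eq:var}
W(V)\le\xi^\top(P^\pi-I)V^2+2\,\xi^\top(V-P^\pi V)^+.
\end{equation}
The entries of $(I-\tilde P^\pi)^\top\xi$ sum to zero. Hence $R(\xi,\pi)$ is the maximum over $V\in[0,1]^{\cS}$ of $\xi^\top(I-\tilde P^\pi)V$, and also of its absolute value. Fix $\pi$ and write $\nu=\nu^\pi$.

\emph{Step 1: some $\xi\in\Xi$ has $R(\xi,\pi)\le2\beta$.} Given $V\in[0,1]^{\cS}$, let $G=V-P^\pi V$ and $w=\nu^\top G^+$. Applying \eqref{eq:star} and \eqref{eq:var} with the weights $\nu$ gives $\cE(V)\le2\lambda w+\beta$. Let $x_i=\nu_i$ where $G_i>0$, and $x_i=2\nu_i$ elsewhere. Since $\nu^\top G=0$, we have $x^\top G=-w$. Therefore
$$x^\top(I-\tilde P^\pi)V\le-w+2(2\lambda w+\beta)\le2\beta.$$
By the minimax theorem, a single $x$ with $\nu\le x\le2\nu$ satisfies this bound for all $V$. As $\one^\top x\ge1$, the vector $\xi=x/\one^\top x$ has the required properties.

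\emph{Step 2: every such $\xi$ satisfies $|f^\top(\xi-\nu)|\le8\lambda$ for all $f\in[0,1]^{\cS}$.} Let
$$h=\sum_{k\ge0}\big((P^\pi)^kf-(\nu^\top f)\one\big).$$
By Assumption \ref{as:mix}, the range of $(P^\pi)^kf$ is at least halved every $\tmix$ steps. So the range of $h$ is at most $H$. The vector $V=(h-(\min_ih_i)\one)/H$ lies in $[0,1]^{\cS}$ and satisfies
$$(I-P^\pi)V=\big(f-(\nu^\top f)\one\big)/H.$$
Squaring is $2$-Lipschitz on $[0,1]$ and $W$ is an average of variances, so $W(V^2)\le4W(V)$. By \eqref{eq:var} and \eqref{eq:star},
$$W(V)\le2\beta+\cE(V^2)+\frac2H\le3\beta+4\lambda W(V)+\frac2H.$$
Since $\lambda\le\frac1{16}$, it follows that $W(V)\le5/H$. Therefore
$$|f^\top(\xi-\nu)|=H\,|\xi^\top(I-P^\pi)V|\le H\big(2\beta+\cE(V)\big)\le H\big(3\beta+5\lambda/H\big)=8\lambda.$$

The two steps show that $\|\hat\nu^\pi-\nu^\pi\|_1\le16\lambda=\epsilon$. Finally, given a reward, maximize $\xi^\top r^\pi$ over $\xi\in\Xi$ and $\pi$ subject to $R(\xi,\pi)\le2\beta$. This is a linear program in the variables $\mu_{a,i}=\xi_i\pi_i(a)$. Every policy has a feasible $\xi$ by Step 1, and the objective is within $8\lambda$ of $\bar v^\pi$ by Step 2. The maximizing policy is thus $\epsilon$-optimal.
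\end{proof}

The proof uses only the upper bound on $\nu^\pi$ in Assumption \ref{as:tau}. That bound always holds with $\sqrt\tau=\nS$, which recovers the usual quadratic dependence on $\nS$.

\subsection{Matching Lower Bounds}

\begin{theorem}[\bf Optimality]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for all $\tau\ge36$, $\epsilon\le1/100$ and $\nA\ge2$.
\begin{enumerate}
\item There is an integer $S_1=\cO(\tau^{3/2}/\epsilon^2)$ with the following property. If $\nS$ is a multiple of $S_1$ and $L$ bits suffice for the class of MDP satisfying Assumption \ref{as:tau}, then
$$L\ge c_0\,\tau\nS\nA/\epsilon^2.$$
\item There is an integer $S_2=\cO(\sqrt\tau)$ with the following property. Let $\nS$ be a multiple of $S_2$, and let $\tmix\ge4\sqrt\tau$. Suppose that an algorithm makes at most $T$ adaptive queries, and outputs an $\epsilon$-sketch with probability at least $2/3$ on every MDP satisfying Assumptions \ref{as:tau} and \ref{as:mix}. Then
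$$T\ge c_0\sqrt\tau\,\tmix\nS\nA/\epsilon^2.$$
\end{enumerate}
\end{theorem}

Both parts use one family of instances, described in Appendix B. In these instances a policy can route half the traffic of a large group of states through any one member, so each member must be known as accurately as if it carried the whole group. The proofs need the sketch to be accurate only for deterministic policies.

\section{Summary}

We have determined, up to logarithmic factors, the cost of knowing all stationary distributions of a $\tau$-stationary MDP. Storing them takes $\tau\nS\nA/\epsilon^2$ bits, and a sparse MDP on the same states and actions attains this size. Learning them takes $\sqrt\tau\,\tmix\nS\nA/\epsilon^2$ samples. The mixing time is absent from the first bound because the average-reward problem is exactly a discounted problem with horizon $2\tau$.

Several questions remain. We do not know whether the sparsifier can be built in nearly linear time, or whether it can be supported on the transitions of $\cP$. Our lower bounds concern the evaluation of all policies. We have not shown that they hold for the weaker task of returning a good policy for every reward.

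\appendix

\section{Proof of Lemma \ref{lem:dev}: Uniform Deviation Analysis}

Write $e_{ia}(V)=((\tilde K_a-K_a)V)_i$ and $\sigma_{ia}(V)=(K_aV^2)_i-(K_aV)_i^2$. Define
$$X_i(V)=\max\Big\{0,\ \max_a\big(|e_{ia}(V)|-\lambda\sigma_{ia}(V)\big)\Big\}.$$

First fix $V$. A draw $c\one_j^\top$ for the pair $(i,a)$ contributes $Y=cV_j\in[0,1]$. We have $\E Y=(K_aV)_i$ and $\E Y^2\le\E[cV_j^2]=(K_aV^2)_i$, so $Y$ has variance at most $\sigma_{ia}(V)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\E\exp\big(\pm\lambda(Y-\E Y)\big)\le\exp\big(\lambda^2\sigma_{ia}(V)\big).$$
Multiplying over the $m_i$ draws, we obtain
$$\E\exp\Big(\lambda m_i\big(\pm e_{ia}(V)-\lambda\sigma_{ia}(V)\big)\Big)\le1.$$
Hence $\E\exp(\lambda m_iX_i(V))\le1+2\nA\le3\nA$. The variables $X_i(V)$ are independent across states, so Markov's inequality yields
$$\mathbf P\Big(\sum_im_iX_i(V)>\frac\Lambda\lambda\Big)\le(3\nA)^{\nS}e^{-\Lambda}=\delta\Big(\frac\eta2\Big)^{\nS}.$$
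At most $(2/\eta)^{\nS}$ vectors in the unit cube have all their entries in $\eta\mathbb Z$. With probability at least $1-\delta$, every such vector $V'$ satisfies $\sum_im_iX_i(V')\le\Lambda/\lambda$.

Now let $V$ be arbitrary, and round it down to a grid vector $V'$. Both $K_a(V-V')$ and $\tilde K_a(V-V')$ have entries in $[0,\eta]$. It follows that $|e_{ia}(V)|\le|e_{ia}(V')|+\eta$ and $\sigma_{ia}(V')\le\sigma_{ia}(V)+2\eta$. Since $\lambda\le\frac12$,
$$|e_{ia}(V)|\le\lambda\sigma_{ia}(V)+X_i(V')+2\eta.$$
Multiply by $\xi_i\pi_i(a)$, sum over $i$ and $a$, and use $\sum_i\xi_iX_i(V')\le\max_i(\xi_i/m_i)\,\Lambda/\lambda$. \qed

\section{Proof of Theorem \ref{thm:lower}: Lower Bound Analysis}

\paragraph{The Instances} Fix positive integers $n,k,g,\ell$ such that $k$ divides $n$ and $g\le\ell$. Fix real numbers with
$$0<\theta\le\alpha\le(g+1)\theta\le1,\qquad0<\kappa\le\tfrac12.$$
There are $n$ \emph{groups}, each consisting of $g$ \emph{source} states. The groups are partitioned into \emph{blocks} of $k$ groups. Each block owns $2k\ell$ \emph{target} states, labeled $(j,+)$ and $(j,-)$ for $1\le j\le k\ell$. Thus
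$$2n\ell\le\nS=n(g+2\ell)\le3n\ell.$$
The actions are $0,1,\dots,\nA-1$. A \emph{slot} is a pair $c=(i,a)$ with $1\le i\le g$ and $a\ge1$. An instance is specified by signs $\omega_{x,c,j}\in\{-1,1\}$, one for each group $x$, slot $c$ and index $j\le k\ell$. The number of signs is
$$D=ng(\nA-1)k\ell.$$
The transitions are as follows. In each case the process stays where it is with the remaining probability.
\begin{itemize}
\item From a target, under any action, it moves with probability $\theta$ to a source chosen uniformly among all $ng$ sources.
\item From a source under action $0$, it is \emph{redrawn} uniformly within its group with probability $g\theta$. With probability $\theta$ it moves to a uniform target of its block.
\item From the $i$-th source of group $x$ under an action $a\ge1$, it moves with probability $\alpha$ to a target of its block. The target $(j,\pm)$ is chosen with probability $(1\pm\kappa\omega_{x,(i,a),j})/(2k\ell)$.
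\end{itemize}
For a slot $c=(i,a)$ and a set $\cX$ of groups, let $\pi(c,\cX)$ be the policy that plays $a$ at the $i$-th source of each group in $\cX$, and plays $0$ everywhere else.

\begin{lemma}\label{lem:inst}
Every instance is ergodic under every policy, and the following hold.
\begin{enumerate}
\item For every policy, $\nS\nu^\pi_i$ lies in $[\frac14,\frac94]$ if $i$ is a target, and in $[\frac{\ell}{g(g+1)},\frac{6\ell\theta}\alpha]$ if $i$ is a source.
\item If $\alpha=\theta$, then Assumption \ref{as:mix} holds for every integer $\tmix\ge12/\theta$.
\item Under $\pi=\pi(c,\cX)$, the targets of each block $\mathcal B$ satisfy
$$\nu^\pi_{(j,+)}-\nu^\pi_{(j,-)}=\frac{\psi\,\kappa}{nk\ell}\sum_{x\in\cX\cap\mathcal B}\omega_{x,c,j},$$
where $\psi\ge\frac14$ depends on the policy but not on $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every source can move to every target of its block, and every target can move to every source or stay. This proves ergodicity.

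The process regenerates whenever it leaves a target. A cycle consists of a stay within one uniformly chosen group, of mean length at most $1/\theta$, followed by a stay at one target, of mean length $1/\theta$. The mean cycle length $C$ thus lies in $[1/\theta,2/\theta]$, and it does not depend on $\omega$. The stationary probability of a state is the mean time spent there per cycle, divided by $C$.

(1) A given target is visited in a cycle with probability between $1/(4n\ell)$ and $3/(4n\ell)$. This gives the bounds for targets.

For a source, call the first state of a cycle and the result of each redraw a \emph{placement}. Given the group, the expected number of redraws in a cycle is at most $g\theta\cdot\theta^{-1}=g$. The expected number of placements at a given source therefore lies between $1/(ng)$ and $2/n$. Each placement lasts a geometric time with mean between $1/((g+1)\theta)$ and $1/\alpha$. So the stationary probability lies between $1/(2ng(g+1))$ and $2\theta/(n\alpha)$, which gives the bounds for sources.

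(2) When $\alpha=\theta$, the process switches between the source side and the target side with probability exactly $\theta$ at each step. Run two copies independently until they are on the same side. This happens with probability $2\theta(1-\theta)\ge\theta$ per step. From then on let them switch together, and let them choose the same source when they leave the targets. They meet after at most three waiting periods, each of mean at most $1/\theta$. By Markov's inequality, they are still apart at time $\tmix\ge12/\theta$ with probability at most $1/4$.

(3) In a group of $\cX$, a source playing $0$ moves to the selected source with probability $\theta$, and leaves the group with probability $\theta$. At the selected source there are no redraws. So the process leaves the group from the selected source with probability $\rho=\frac1g+\frac12(1-\frac1g)\ge\frac12$. All other exits lead to a uniform target of the block. The formula follows with $\psi=\rho/(\theta C)$.
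\end{proof}

In what follows, $b=\lfloor\sqrt\tau/6\rfloor$. Then $b\ge1$ and $b\ge\sqrt\tau/12$.

\paragraph{Proof of Part 1} Choose
$$g=b^2,\quad\ell=b^3,\quad k=\lfloor10^{-4}\epsilon^{-2}\rfloor,\quad\theta=\frac1{g+1},\quad\alpha=g\theta,\quad\kappa=\frac12,$$
and let $S_1=k(g+2\ell)$. By Lemma \ref{lem:inst}(1), every $\nS\nu^\pi_i$ lies in $[\frac1{4b},6b]$. Hence Assumption \ref{as:tau} holds.

Let $\omega$ and $\omega'$ differ in at least $D/4$ positions. We show that the two instances have no common $\epsilon$-sketch. Choose a slot $c$ uniformly, and put each group in $\cX$ independently with probability $\frac12$. Let $\nu$ and $\nu'$ be the two stationary distributions of $\pi(c,\cX)$. By Lemma \ref{lem:inst}(3),
$$\|\nu-\nu'\|_1\ge\frac{\kappa}{4nk\ell}\sum_{\mathcal B,j}\Big|\sum_{x\in\cX\cap\mathcal B}(\omega_{x,c,j}-\omega'_{x,c,j})\Big|.$$
Fix $c$, $\mathcal B$ and $j$. Put $y_x=\omega_{x,c,j}-\omega'_{x,c,j}\in\{0,\pm2\}$ for $x\in\mathcal B$, and let $m\le k$ be the number of nonzero $y_x$. The set $\cX$ and its complement have the same distribution. The triangle inequality and Khinchin's inequality $\E|\sum_x\pm y_x|\ge\|y\|_2/\sqrt2$ for independent uniform signs \cite{szarek} therefore give
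$$\E\Big|\sum_{x\in\cX\cap\mathcal B}y_x\Big|\ge\frac12\,\E\Big|\sum_{x\in\mathcal B}\pm y_x\Big|\ge\sqrt{\frac m2}\ge\frac m{\sqrt{2k}}.$$
Averaged over $c$, the sum of $m$ over $\mathcal B$ and $j$ is at least $nk\ell/4$. Hence
$$\E\|\nu-\nu'\|_1\ge\frac1{32\sqrt{2k}}\ge\frac{100\,\epsilon}{32\sqrt2}>2\epsilon.$$
So some deterministic policy separates the two instances by more than $2\epsilon$.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all sign arrays. A greedy choice thus gives at least $e^{D/8}$ arrays with pairwise distances at least $D/4$. They need distinct sketches, so $L\ge D/8$. Finally,
$$D\ge\tfrac13\nS\,b^2(\nA-1)k=\Omega(\tau\nS\nA/\epsilon^2).$$
This proves Part 1. \qed

\paragraph{Proof of Part 2} Choose
$$g=\ell=b,\quad k=1,\quad\theta=\alpha=\frac{12}{\tmix},\quad\kappa=32\epsilon,$$
and let $S_2=3b$. The parameters are admissible, because $12(b+1)\le4\sqrt\tau\le\tmix$. By Lemma \ref{lem:inst}(1) and (2), both assumptions hold.

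Draw $\omega$ uniformly and run the algorithm. For each slot $c$, evaluate its output at $\pi(c,\cX)$, where $\cX$ contains all groups. Guess $\omega_{x,c,j}$ to be the sign of $\hat\nu_{(j,+)}-\hat\nu_{(j,-)}$ in the block of $x$. By Lemma \ref{lem:inst}(3), each wrong guess among the $n\ell$ signs of this slot contributes at least $\kappa/(4n\ell)$ to the $\ell_1$ error. If the output is an $\epsilon$-sketch, at most a fraction $4\epsilon/\kappa=\frac18$ of the guesses are wrong. The error probabilities $\varepsilon_1,\dots,\varepsilon_D$ of the individual guesses therefore have mean at most $\frac13+\frac23\cdot\frac18=\frac5{12}$.

Let $\mathcal I$ be the mutual information between $\omega$ and the transcript of the algorithm, including its internal randomness. The signs are independent, so Fano's and Pinsker's inequalities give
$$\mathcal I\ge\sum_{m=1}^D2\Big(\frac12-\varepsilon_m\Big)^2\ge\frac D{72}.$$
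For an upper bound, compare with the MDP obtained by setting $\kappa=0$. Each transition row of an instance has $\chi^2$-divergence at most $\theta\kappa^2$ from the corresponding row of this MDP. The same bound then holds for the Kullback--Leibler divergence. The mutual information is at most the average divergence of the transcript from any fixed reference distribution, so the chain rule gives $\mathcal I\le T\theta\kappa^2$. Since $D=\frac13\nS\,b\,(\nA-1)$, we conclude that
$$T\ge\frac D{72\,\theta\kappa^2}=\Omega\left(\frac{\sqrt\tau\,\tmix\nS\nA}{\epsilon^2}\right).$$
This proves Part 2. \qed

\end{document}
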